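# An Elementary Proof of the Regret Bound for Monotone Rule Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Kotłowski and Słowiński (2009) showed that, under monotonicity constraints, rule ensembles which fit the monotonized data with a large margin have risk close to the Bayes risk. Their proof invokes a general margin theorem, and through it Vapnik–Chervonenkis (VC) theory and chaining. We give a direct proof, whose main step applies Lévy's reflection argument once for each attribute. The only result used without proof is McDiarmid's inequality. We recover the full bound, with the unspecified universal constant replaced by 12.

## 1. Introduction

In many classification tasks one knows beforehand that improving the attributes of an object should not lower its class. The algorithm LPRules (Kotłowski & Słowiński, 2009) exploits this knowledge by splitting the task into binary ones, correcting the labels which contradict monotonicity, and fitting weighted votes of rules to the corrected labels. The main result of that paper, its Theorem 5, bounds the excess of the resulting risk over the Bayes risk. With $n$ objects, $m$ attributes and margin $\gamma$, each binary task contributes a term of order $\gamma^{-1}\sqrt{m/n}$.

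The original proof, the only one we know of, converts rules into $\pm1$-valued classifiers and applies the margin theorem of Koltchinskii and Panchenko (2002). The deepest ingredient of that theorem is the $O(\sqrt{d/n})$ bound on the Rademacher complexity of a class of VC dimension $d$, which comes from a bound on covering numbers (Dudley, 1978) followed by chaining. Simply counting the rules on the sample would lose a factor of $\sqrt{\log n}$. Recent margin bounds still quote this ingredient (Høgsgaard, 2026). Even for anchored boxes, the sets covered by rules, work on star discrepancy obtains the rate $\sqrt{m/n}$ through covers and chaining (Aistleitner, 2011; Suzuki, 2026).

In this paper we replace VC dimension, covering numbers and chaining by one observation: *allowing a condition on one more attribute at most doubles the probability that some rule correlates well with random signs.* Rules therefore behave like a class of $2^{m+1}$ functions, whatever the sample size. The rest of the proof also becomes shorter. Rules need no conversion, symmetrization and contraction are done in one step, and the Bayes classifier needs no separate deviation bound.

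The individual ideas have known sources. The doubling argument is Lévy's, and the tail estimate it yields is a case of the multiparameter Lévy inequality (Paranjape & Park, 1973; see also Wichura, 1969). The use of a ramp loss, concentration and a union bound over margins follows Koltchinskii and Panchenko (2002). Theorem 4 merges the usual symmetrization with the two-function proof of the contraction inequality (Ledoux & Talagrand, 1991; Meir & Zhang, 2003). The reductions in Sections 3 and 4 are adapted from Kotłowski and Słowiński (2009). Our contribution is the short route through these ideas, and we prove each of them in the form needed.

## 2. Problem Statement

Objects $x\in X$ have $m\ge1$ attributes with totally ordered domains, and $x\succeq x'$ means that $x_j\ge x'_j$ for all $j$. Labels belong to $Y=\{1,\dots,K\}$, where $K\ge2$. The sample $D$ consists of $n$ independent pairs $z_i=(x_i,y_i)$ with distribution $P$, and $\mathbb E_D$ is the average over $D$. We assume that $P$ is *monotonically constrained*:

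$$x\succeq x'\ \Longrightarrow\ P(y\ge k\mid x)\ge P(y\ge k\mid x'),\qquad k=2,\dots,K. \tag{1}$$

The *Bayes risk* $L^*$ is the least value of $\mathbb E|y-g(x)|$ over classifiers $g\colon X\to Y$.

A *positive rule* is the indicator of a conjunction of conditions $x_j\ge s_j$. A *negative rule* is minus the indicator of a conjunction of conditions $x_j\le s_j$. Let $\mathcal F$ be the set of *rule ensembles*, that is, finite convex combinations of rules. As usual, the suprema below are assumed measurable. For real attributes this is automatic, since rational thresholds and weights suffice. Logarithms are natural.

For $k=2,\dots,K$, put $y_k=1$ if $y\ge k$ and $y_k=-1$ otherwise, and write $y_{ik}$ for this label on the $i$-th object. The *monotonized labels* $y'_{ik}\in\{-1,1\}$ are obtained by changing as few of the $y_{ik}$ as possible so that $x_i\succeq x_{i'}$ implies $y'_{ik}\ge y'_{i'k}$. Ensembles $f_2,\dots,f_K$ define binary classifiers $h_k=\operatorname{sgn}f_k\in\{-1,1\}$, with either value allowed at zero, and the final classifier

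$$h(x)=1+\sum_{k=2}^K\mathbb 1[h_k(x)=1].$$

The theorem of Kotłowski and Słowiński asserts that, for a universal constant $M$, with probability at least $1-\delta$,

$$\mathbb E|y-h(x)|-L^*\le M\left(2(K-1)\sqrt{\frac{\log\frac{2(K-1)}{\delta}}{n}}+\sqrt{\frac mn}\sum_{k=2}^K\frac1{\gamma_k}\right). \tag{2}$$

Here $\gamma_k>0$ is any margin attained by $f_k$ on the monotonized data, meaning that $y'_{ik}f_k(x_i)\ge\gamma_k$ for all $i$. It may depend on the sample. This condition is implicit in the original statement and is used in its proof. We show in Section 6 that it cannot be dropped.

We use **McDiarmid's inequality** (McDiarmid, 1989): if $Z$ is a function of $n$ independent variables, and changing any one of them changes $Z$ by at most $c$, then

$$\Pr(Z\ge\mathbb EZ+t)\le\exp\left(-\frac{2t^2}{nc^2}\right)\qquad\text{for all }t\ge0. \tag{3}$$

## 3. Binary Decomposition

Let $b_k(x)=1$ if $P(y\ge k\mid x)\ge\frac12$, and $b_k(x)=-1$ otherwise. By (1), each $b_k$ is monotone. It is enough to compare $h_k$ with $b_k$.

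**Theorem 1.** *For any $f_2,\dots,f_K\in\mathcal F$,*

$$\mathbb E|y-h(x)|-L^*\le\sum_{k=2}^K\Big(P\big(y_k\ne h_k(x)\big)-P\big(y_k\ne b_k(x)\big)\Big).$$

*Proof.* Since $y-h(x)=\sum_k(\mathbb 1[y_k=1]-\mathbb 1[h_k(x)=1])$, we have $|y-h(x)|\le\sum_k\mathbb 1[y_k\ne h_k(x)]$.

For any $g\colon X\to Y$, the loss $|y-g(x)|$ counts the indices $k$ for which exactly one of $y$ and $g(x)$ is at least $k$. For a given $k$ this event has probability at least $P(y_k\ne b_k(x))$, because $b_k(x)$ is a most probable value of $y_k$ given $x$. Hence $L^*\ge\sum_kP(y_k\ne b_k(x))$. □

## 4. Data Monotonization

Let $\varphi(u)=\min\{1,\max\{0,1-u\}\}$. Fix $k$ and an integer $q\ge1$, and define the *excess loss* of $f\in\mathcal F$ at $z=(x,y)$ by

$$\ell_f(z)=\varphi\big(q\,y_kf(x)\big)-\mathbb 1[y_k\ne b_k(x)].$$

Write $\mu_f=\mathbb E\ell_f(z)$. The dependence on $k$ and $q$ is omitted from the notation. Because $\varphi$ is 1-Lipschitz with values in $[0,1]$,

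$$|\ell_f(z)|\le1,\qquad|\ell_f(z)-\ell_g(z)|\le q\,|f(x)-g(x)|. \tag{4}$$

Because $\varphi(u)=1$ for $u\le0$,

$$P\big(y_k\ne h_k(x)\big)-P\big(y_k\ne b_k(x)\big)\le\mu_{f_k}. \tag{5}$$

Monotonization controls the empirical mean of $\ell_f$. Denote the fraction of margin errors on the monotonized data by

$$e_k(f,\gamma)=\frac1n\sum_{i=1}^n\mathbb 1[y'_{ik}f(x_i)<\gamma].$$

**Theorem 2.** *If $q\gamma\ge1$, then $\mathbb E_D\ell_f\le e_k(f,\gamma)$ for every $f\in\mathcal F$.*

*Proof.* For each $i$,

$$\varphi\big(q\,y_{ik}f(x_i)\big)\le\mathbb 1[y_{ik}\ne y'_{ik}]+\mathbb 1[y'_{ik}f(x_i)<\gamma],$$

since the left side is at most 1 and vanishes when both indicators do. The labels $b_k(x_i)$ are monotone, so the minimality of the relabeling gives $\sum_i\mathbb 1[y_{ik}\ne y'_{ik}]\le\sum_i\mathbb 1[y_{ik}\ne b_k(x_i)]$. Averaging the displayed inequality over $i$ proves the claim. □

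## 5. Complexity of Rule Ensembles

We now bound the gap between $\mu_f$ and $\mathbb E_D\ell_f$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the sample. The following theorem takes the place of VC theory and chaining.

**Theorem 3.** *For any fixed $x_1,\dots,x_n\in X$,*

$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\varepsilon_if(x_i)\le\sqrt{5mn}.$$

*Proof.* Call the supremum $W$. By linearity it is attained at a single rule.

Sort the indices by decreasing value of attribute $j$, breaking ties arbitrarily, and let $C_{j,p}$ consist of the first $p$ of them. Define

$$\mathcal I_0=\big\{\{1,\dots,n\}\big\},\qquad\mathcal I_j=\{I\cap C_{j,p}:I\in\mathcal I_{j-1},\ 0\le p\le n\}.$$

The set of indices covered by any positive rule belongs to $\mathcal I_m$. Put $S(I)=\sum_{i\in I}\varepsilon_i$ and $W_j=\max_{I\in\mathcal I_j}S(I)$. We claim that for $t>0$,

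$$\Pr(W_j\ge t)\le2\Pr(W_{j-1}\ge t). \tag{6}$$

Reveal the signs in the order given by attribute $j$. Stop at the first $p$ for which some $I\in\mathcal I_{j-1}$ has $S(I\cap C_{j,p})\ge t$, and select the first such $I$ in a fixed list. We stop exactly when $W_j\ge t$. Both $p$ and $I$ are determined by the revealed signs, and conditionally on these the other signs remain independent and uniform. Thus $S(I\setminus C_{j,p})\ge0$ with conditional probability at least $\frac12$, and in that case $W_{j-1}\ge S(I)\ge t$. This proves (6).

Iterating (6) and applying (3) to $W_0=\sum_i\varepsilon_i$ gives $\Pr(W_m\ge t)\le2^me^{-t^2/(2n)}$. Reversing all orders and signs gives the same bound for negative rules. Hence $\Pr(W\ge t)\le2^{m+1}e^{-t^2/(2n)}$, and with $W_+=\max\{W,0\}$,

$$\mathbb EW_+^2\le\int_0^\infty\min\big\{1,\,2^{m+1}e^{-u/(2n)}\big\}\,du=2n\big((m+1)\log2+1\big)\le5mn.$$

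Finally, $\mathbb EW\le(\mathbb EW_+^2)^{1/2}$. □

To pass from random signs to the excess loss, we replace one term of the sample at a time.

**Theorem 4.** *Let $Z_{k,q}=\sup_{f\in\mathcal F}(\mu_f-\mathbb E_D\ell_f)$. Then $\mathbb EZ_{k,q}\le2q\sqrt{5m/n}$.*

*Proof.* Let $z=(x,y)$ have distribution $P$, and let $\varepsilon$ be an independent uniform sign. We claim that for every bounded $A\colon\mathcal F\to\mathbb R$,

$$\mathbb E\sup_f\big[A(f)+\mu_f-\ell_f(z)\big]\le\mathbb E\sup_f\big[A(f)+2q\varepsilon f(x)\big]. \tag{7}$$

Take an independent copy $\tilde z=(\tilde x,\tilde y)$ of $z$ and put $\Delta_f=\ell_f(\tilde z)-\ell_f(z)$. By Jensen's inequality, the left side of (7) is at most $\mathbb E\sup_f[A(f)+\Delta_f]$. Exchanging $z$ and $\tilde z$ shows that this equals $\mathbb E\sup_g[A(g)-\Delta_g]$. So twice the left side is at most

$$\begin{aligned}
&\mathbb E\sup_{f,g}\big[A(f)+A(g)+\Delta_f-\Delta_g\big]\\
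&\quad\le\mathbb E\sup_{f,g}\big[A(f)+A(g)+q|f(x)-g(x)|+q|f(\tilde x)-g(\tilde x)|\big]\\
&\quad\le\mathbb E\sup_{f,g}\big[A(f)+A(g)+2q|f(x)-g(x)|\big]\\
&\quad=\mathbb E\sup_{f,g}\big[A(f)+2qf(x)+A(g)-2qg(x)\big].
\end{aligned}$$

The first step uses (4). The second bounds the supremum of an average by the average of two identically distributed suprema. The third uses the symmetry between $f$ and $g$. The last expression is twice the right side of (7), which proves the claim.

Now apply (7) to $(z_i,\varepsilon_i)$ for $i=1,\dots,n$ in turn, conditioning on all the other variables and taking

$$A(f)=\sum_{j<i}2q\varepsilon_jf(x_j)+\sum_{j>i}\big(\mu_f-\ell_f(z_j)\big).$$

This yields $n\,\mathbb EZ_{k,q}\le2q\,\mathbb E\sup_f\sum_i\varepsilon_if(x_i)$. Theorem 3, applied conditionally on the sample, completes the proof. □

## 6. Generalization Bound

**Theorem 5.** *Let $P$ be monotonically constrained and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $f_2,\dots,f_K\in\mathcal F$ and all $\gamma_2,\dots,\gamma_K\in(0,1]$,*

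$$\mathbb E|y-h(x)|-L^*\le\sum_{k=2}^K\left(e_k(f_k,\gamma_k)+\frac{12}{\gamma_k}\sqrt{\frac mn}\right)+(K-1)\sqrt{\frac{2\log\frac{K-1}{\delta}}{n}}.$$

*In particular, (2) holds with $M=12$.*

The statement is uniform, so the ensembles and the margins may be chosen after seeing the data, by LPRules or by any other method.

*Proof.* Put $\tau=\sqrt{\frac2n\log\frac{K-1}{\delta}}$. By (4), changing one pair $z_i$ changes $Z_{k,q}$ by at most $2/n$. By (3) and Theorem 4, with probability at least $1-2^{-q}\delta/(K-1)$,

$$Z_{k,q}\le2q\sqrt{\frac{5m}n}+\sqrt{\frac{2q\log2}n+\tau^2}\le6q\sqrt{\frac mn}+\tau, \tag{8}$$

where we used $2\sqrt5+\sqrt{2\log2}<6$. The failure probabilities sum to at most $\delta$ over $k=2,\dots,K$ and $q\ge1$. So with probability at least $1-\delta$, (8) holds for all $k$ and $q$.

On this event, given $f_k$ and $\gamma_k$, choose $q=\lceil1/\gamma_k\rceil\le2/\gamma_k$. By (5), Theorem 2 and (8),

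$$\begin{aligned}
P\big(y_k\ne h_k(x)\big)-P\big(y_k\ne b_k(x)\big)&\le\mathbb E_D\ell_{f_k}+Z_{k,q}\\
&\le e_k(f_k,\gamma_k)+\frac{12}{\gamma_k}\sqrt{\frac mn}+\tau.
\end{aligned}$$

Summing over $k$ and using Theorem 1 proves the inequality.

If $f_k$ attains the margin $\gamma_k$ on the monotonized data, then $e_k(f_k,\gamma_k)=0$, and $\gamma_k\le1$ because $|f_k|\le1$. This gives (2) with $M=12$. □

We close by showing that (2) is false if the $\gamma_k$ are unrelated to the attained margins. Take $K=m=2$, let $x$ be uniform on $X=\{(i,-i):1\le i\le2n\}$, and let $y$ be a function of $x$. No two points of $X$ are comparable, so every such labeling satisfies (1) and has $L^*=0$. At least half of the points are missing from the sample. Averaging over all labelings shows that, for any learner, some labeling has expected risk at least $\frac14$. But (2) with $\gamma_2=1$ and $\delta=\frac18$ would bound the expected risk by $\frac18+O(n^{-1/2})$, a contradiction for large $n$.

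## 7. Summary

We proved the regret bound for LPRules with its original dependence on $n$, $m$, $K$, $\delta$ and the margins, and with an explicit constant. Monotonization makes the empirical excess loss of a large-margin ensemble nonpositive. Its deviation from the true excess loss is controlled by two short inductions, one over attributes and one over objects, together with McDiarmid's inequality. The same proof covers ensembles which make margin errors on the monotonized data.
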